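\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\JMN}{\widehat J_{M,N}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\title{Approximation of evidence entropy in polynomial time\\ under convexity at the true parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

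\begin{document}
\maketitle

\begin{abstract}
Under additive Gaussian noise, evaluating the expected information gain $U$ of an experiment amounts to computing the differential entropy of the evidence. Gaussian mixture surrogates built on Monte Carlo or quasi-Monte Carlo nodes converge at good rates, but they need about $e^U$ forward solves before these rates set in.

We show that this cost can be avoided under a pointwise condition. Consider the Hessian of the negative log-posterior \emph{only at the parameter that generated the data}. If it is positive definite with high probability, at the given noise level and at all larger ones, then the posterior can be sampled from a cold start and $U$ can be computed at polynomial cost. Convexity is not required on any region of appreciable posterior mass, and the condition can be tested with prior samples. If positivity holds only after adding a matrix $\Lambda$, the cost of computing $U$ is multiplied by $\det(I+\Lambda)$, and we prove that in the worst case every algorithm must pay a power of this determinant. The applications include a Helmholtz problem with a prior of arbitrary amplitude, and two-layer networks with a number of observations proportional to the number of weights.

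\medskip\noindent\textbf{Keywords:} Bayesian optimal experimental design, expected information gain, evidence distribution, Langevin dynamics, non-log-concave sampling.

\noindent\textbf{Mathematics Subject Classification:} 62K05, 62F15, 65C05, 65Y20
\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayesian optimal experimental design (OED), experiments are usually ranked by their expected information gain (EIG); see \cite{HJM} for a survey. The designs one hopes to find are the most informative ones, and these are also the designs for which the standard estimators of the EIG break down. This paper gives a verifiable condition under which the EIG of a nonlinear, high-dimensional and highly informative experiment can be computed at polynomial cost.

We consider a Gaussian prior and additive Gaussian noise. After discretization and whitening, the model reads
\begin{equation}\label{eq:model}
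Y=\G(X)+\epsilon,\qquad X\sim\mu=\Nor(0,I_K),\quad \epsilon\sim\Nor(0,I_d),
\end{equation}
with $X$ and $\epsilon$ independent. The design and the noise level are absorbed into the forward map $\G:\R^K\to\R^d$. We write $\mu^y$ for the posterior and $\pi$ for the evidence, that is, the density of $Y$. The EIG is the mutual information
\[
U=I(X;Y)=J-\frac d2\log(2\pi e),\qquad J=-\int_{\R^d}\pi(y)\log\pi(y)\,\rd y,
\]
so the task is to approximate the evidence entropy $J$.

Chen, Helin, Hyv\"onen and Suzuki \cite{CHHS} replace $\pi$ by a Gaussian mixture model (GMM) with centres $\G(x_1),\dots,\G(x_M)$. They prove the rate $M^{-1/2}$ for Monte Carlo (MC) nodes, and nearly $M^{-1}$ or better for quasi-Monte Carlo (QMC) nodes. The constants in these rates are necessarily large. A mixture of $M$ Gaussians with identity covariance has entropy at most $\frac d2\log(2\pi e)+\log M$. Hence, for any nodes and weights, an error below $\TOL$ requires
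\begin{equation}\label{eq:barrier}
M\ge e^{U-\TOL}.
\end{equation}
The EIG can be proportional to $K$, even under the signal-to-noise bound of \cite{CHHS}.

We propose to measure the difficulty of the problem by a different object. For $s\in[0,1]$, consider the noisier experiment $\sqrt s\,\G(X)+\epsilon$. The Hessian of its negative log-posterior, evaluated at the true parameter $X$, is the random matrix
\begin{equation}\label{eq:H}
H_s=I+s\,D\G(X)^\top D\G(X)-\sqrt s\,\sum_{i=1}^d\epsilon_i\nabla^2\G_i(X).
\end{equation}
It is the prior precision plus the observed information. Drawing $H_s$ takes one prior sample and one noise sample, and involves no inference. Its only indefinite term is a centred Gaussian matrix series, for which sharp concentration bounds are available.

\subsection{Our contribution}

Our main finding is that positivity of $H_s$ with high probability, although it is a purely local property, is enough for global computations. Below, ``polynomial'' refers to $K$, $d$, $1/\TOL$, a bound on three derivatives of $\G$, and the quantities $1/\alpha$ and $\|\Lambda\|$. ``High probability'' means that the failure probability is at most a fixed inverse polynomial.
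\begin{itemize}
\item Theorem~\ref{thm:local} is a local-to-global principle for Bayesian updating, with no restriction to Gaussian noise. Suppose that each of a sequence of overlapping posteriors is, with high probability, strongly log-concave on a ball around the true parameter. Then a Langevin iteration that follows the sequence stays close to exact posterior samples. The radius of the ball may be any inverse polynomial, so its posterior mass may be exponentially small.
\item Theorem~\ref{thm:main} is our main result on OED. If $H_s+\Lambda\succeq\alpha I$ with high probability for each $s$, where $\Lambda\succeq0$ is fixed, then $J$ can be computed with root mean-squared error (RMSE) $\TOL$ at a cost of $\det(I+\Lambda)$ times a polynomial. The count includes all postprocessing. For $\Lambda=0$ the cost is polynomial however large $U$ is, and Corollary~\ref{cor:sampling} also gives posterior samples.
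\item Theorem~\ref{thm:lower} shows that, in the worst case under the same hypothesis, every randomized adaptive algorithm needs $\det(I+\Lambda)^c$ forward solves.
\item Section~\ref{sec:examples} verifies the hypothesis under a general curvature bound and in three models. In two of them the strength of the nonlinearity is a constant, independent of the dimension.
\end{itemize}
Table~\ref{tab} places these results next to the closest earlier ones.

\begin{table}[h]
\centering\small
\caption{Forward-solve cost. The second row concerns posterior sampling; the others concern the EIG.}\label{tab}
\begin{tabular}{@{}lp{6.2cm}l@{}}
\hline
Method & Regime & Cost\\ \hline
GMM, MC or QMC nodes \cite{CHHS} & Lipschitz or mixed smoothness & at least $e^{U-\TOL}$\\
Localized Langevin \cite{NW,BN} & convexity on a ball carrying the posterior, and a starting point in that ball & polynomial\\
This work & $H_s\succeq\alpha I$ with high probability & polynomial\\
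This work & $H_s+\Lambda\succeq\alpha I$ with high probability & $\det(I+\Lambda)\cdot$ polynomial\\
Any method, worst case & as in the previous row & at least $\det(I+\Lambda)^c$\\ \hline
\end{tabular}
\end{table}

Three limitations should be noted. The sampling guarantees are averaged over data generated by the model, as the EIG itself is, and do not cover a worst-case truth. The condition on $H_s$ is sufficient but not necessary for a given problem to be easy. Finally, our polynomial exponents are far too large to guide an implementation, and we report no numerical experiments.

\subsection{Other related work}

Multilevel and QMC estimators \cite{GHI,KS,BLT} improve the dependence of nested integration on $\TOL$. Laplace and variational approximations \cite{Long,Foster19} and the recent Fisher-information bounds of \cite{DVZ} avoid \eqref{eq:barrier}, at the price of a bias that depends on the nonlinearity or on the variational family. Exponential lower bounds for estimators based on independent samples appear in \cite{GGNP,MS}. Annealed importance sampling from simulated parameters gives two-sided bounds on the mutual information \cite{GGA,Brek}, which are tight if the underlying chains mix. Proving that they mix is the difficulty we address.

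Polynomial-time sampling for nonlinear inverse problems was established by Nickl and Wang \cite{NW} and developed further in \cite{BN,Wang}. These results hold for a fixed truth. They show that the posterior concentrates on a ball where it is log-concave, and they start the chain in that ball; cold starts can fail \cite{BMNW}. Xun, Gupta and Price \cite{XGP} use the same annealing path as we do. They treat linear measurements, with a prior that is log-concave globally or on balls much larger than the uncertainty left by an auxiliary observation. Huang et al.\ \cite{HMRW} derive weak Poincar\'e inequalities from covariance bounds for typical tilts of the target. Their hypothesis also holds only with high probability, but it concerns global integrals, whereas \eqref{eq:H} is pointwise.

Several ingredients of our proofs are known. Revealing the data gradually goes back to \cite{Chopin} and is a form of stochastic localization \cite{Eldan}. Synchronous coupling is the standard tool for log-concave Langevin algorithms \cite{DM}. Our chaining of nearby points is in the spirit of path coupling \cite{BD} and of coupling with the stationary distribution \cite{HV}. Treating the truth as a posterior sample at every noise level is the planting device of statistical physics \cite{ZK}. Paying exponentially for a few non-convex directions through a Gaussian decomposition appears, under global hypotheses, in \cite{KLR}. To our knowledge, the conclusion that convexity at the truth suffices is new.

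\subsection{Outline}

Section~\ref{sec:bias} introduces the estimator and reduces its error to that of approximate posterior means. Section~\ref{sec:local} proves the local-to-global principle. Section~\ref{sec:main} combines the two and proves the lower bound. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We often use that a standard Gaussian vector $\xi\in\R^K$ satisfies $\PP(|\xi|>\sqrt K+t)\le e^{-t^2/2}$.

\section{Mixture estimator and bias-variance decomposition}\label{sec:bias}

We modify the GMM of \cite{CHHS} in two ways. The nodes are replaced by Gaussians of positive width, and the mean of each component is updated while the data are revealed.

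Fix $\Lambda\succeq0$ and set $Q=I+\Lambda$ and $\mu^\theta=\Nor(\theta,Q^{-1})$. Let $\theta_1,\dots,\theta_M$ be independent with law $\Nor(0,I-Q^{-1})$, and draw $X\sim\mu^{\theta_1}$. Then $X$ has marginal law $\mu$. With an independent Brownian motion $B$ in $\R^d$ and an integer $n\ge1$, put
\[
Y_s=s\,\G(X)+B_s,\qquad \Delta_j=Y_{(j+1)/n}-Y_{j/n},\qquad \F_j=\sigma(\theta_1,\Delta_0,\dots,\Delta_{j-1}).
\]
The sum $Y_1$ of the increments $\Delta=(\Delta_0,\dots,\Delta_{n-1})$ is sufficient for $X$ and follows \eqref{eq:model}. In particular, $I(X;\Delta)=U$.

A \emph{predictor} is a sequence of $\R^d$-valued functions $g_j=g_j(\theta,\omega,\Delta_0,\dots,\Delta_{j-1})$, where $\omega$ is a random seed. For fixed $\theta$ and $\omega$, the function
\[
\Lik(g)=\prod_{j=0}^{n-1}\exp\Big(\langle g_j,\Delta_j\rangle-\frac{|g_j|^2}{2n}\Big)
\]
is a probability density in $\Delta$ with respect to $\Nor(0,I_d/n)^{\otimes n}$, as one sees by integrating out the increments in reverse order. The likelihood of $x$ is $\Lik(\G(x))$, which corresponds to a constant sequence.

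Let $g^m$ be the predictor evaluated at $(\theta_m,\omega_m)$, where the seeds are i.i.d.\ and independent of everything else. Our estimator is
\begin{equation}\label{eq:estimator}
\JMN=\frac d2\log(2\pi e)+\frac1N\sum_{i=1}^NT_i,\qquad
T=\log\Lik(\G(X))-\log\Big(\frac1M\sum_{m=1}^M\Lik(g^m)\Big),
\end{equation}
where $T_1,\dots,T_N$ are independent copies of $T$. As in contrastive estimators \cite{Foster20}, the component that generated the data belongs to the mixture.

\begin{proposition}\label{prop:bias}
Let $\G$ be $L$-Lipschitz with $L\ge1$, and suppose that $|g_j-\G(0)|\le L\varrho$ for all $j$, where $\varrho\ge\sqrt K$. Put
\[
\mathcal E=\max_{j<n}\E\big|g^1_j-\E[\G(X)\mid\F_j]\big|^2 .
\]
Then
\[
-\frac{\det Q-1}{M}\le\E\JMN-J\le\frac{L^2K}{2n}+\frac{\mathcal E}2,
\qquad
\operatorname{Var}\JMN\le\frac CN\big(L^4\varrho^4+\log^2M\big).
\]
\end{proposition}

\begin{proof}
Let $\rho$ and $\rho_m$ be the integrals of $\Lik(\G(x))$ against $\mu$ and $\mu^{\theta_m}$, and let $\hat\rho_m=\Lik(g^m)$. Denote the averages of $\rho_m$ and $\hat\rho_m$ over $m$ by $\bar\rho$ and $\hat\rho$. Given the pairs $(\theta_m,\omega_m)$, the increments have density $\rho_1$. Since $\bar\rho$ and $\hat\rho$ are symmetric in these i.i.d.\ pairs, we may replace $\rho_1$ by $\bar\rho$ when averaging $\log(\bar\rho/\rho)$ and $\log(\bar\rho/\hat\rho)$. This gives
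\begin{equation}\label{eq:mean}
\E T=U-\E\KL(\bar\rho,\rho)+\E\KL(\bar\rho,\hat\rho).
\end{equation}
By data processing, the bound $\KL\le\chi^2$ and independence,
\[
\E\KL(\bar\rho,\rho)\le\E\chi^2\Big(\frac1M\sum_m\mu^{\theta_m},\mu\Big)=\frac1M\E\chi^2(\mu^{\theta_1},\mu)=\frac{\det Q-1}M .
\]
The last step is a Gaussian integral. This is the computation of \cite[Theorem~2 and Remark~6]{CHHS}, applied to the prior.

By joint convexity, the last term of \eqref{eq:mean} is at most $\E\KL(\rho_1,\hat\rho_1)$. Inserting the definition of $\Delta_j$ yields
\begin{equation}\label{eq:ratio}
\log\frac{\Lik(\G(X))}{\hat\rho_1}
=\sum_{j<n}\big\langle\G(X)-g_j^1,\,B_{(j+1)/n}-B_{j/n}\big\rangle+\frac1{2n}\sum_{j<n}|\G(X)-g_j^1|^2,
\end{equation}
where the first sum consists of martingale differences. The function $\mmse(s)=\E|\G(X)-\E[\G(X)\mid\theta_1,Y_s]|^2$ is nonincreasing and at most $L^2K$. The I-MMSE formula \cite{GSV} states that $I(X;\Delta\mid\theta_1)=\frac12\int_0^1\mmse(s)\,\rd s$. Subtracting this from the mean of \eqref{eq:ratio} and using the orthogonality of conditional expectation, we get
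\[
\E\KL(\rho_1,\hat\rho_1)\le\frac1{2n}\sum_{j<n}\big(\mmse(j/n)+\mathcal E\big)-\frac12\int_0^1\mmse(s)\,\rd s\le\frac{L^2K}{2n}+\frac{\mathcal E}2 .
\]
This proves the bias bounds.

For the variance, $T$ is at most $\log M$ plus \eqref{eq:ratio}, and $|\G(X)-g_j^1|\le L(|X|+\varrho)$. Hence the positive part of $T$ satisfies $\E T_+^2\le C(L^4\varrho^4+\log^2M)$. Since $\hat\rho$ is a probability density, $\E e^{-T}=1$, and so $\E T_-^2\le2$.
\end{proof}

The predictor has to be accurate only for the component that generated the data. For the other components we use nothing but the normalization of $\Lik(g^m)$.

\section{Langevin based posterior approximation}\label{sec:local}

The setting of this section is more general than \eqref{eq:model}. Let $X$ be a random vector in $\R^K$, let $\F_0\subset\dots\subset\F_n$ be any filtration with $n\ge1$, and let $\mu_j$ be the conditional law of $X$ given $\F_j$. We suppose that $\mu_j$ has density proportional to $e^{-V_j}$, where $V_j$ is an $\F_j$-measurable $C^2$ function whose gradient grows at most linearly. No quantitative bound on this growth is needed.

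Fix $0<a\le1\le b$ and $0<r\le1$. We call a point $x$ \emph{$j$-regular} if
\[
|\nabla V_j(x)|\le b\qquad\text{and}\qquad aI\preceq\nabla^2V_j(x')\preceq bI\quad\text{whenever }|x'-x|\le r .
\]

\begin{assumption}\label{ass:abstract}
There are $\kappa\ge1$ and $\delta\in(0,1)$ such that:
\begin{itemize}
\item[(i)] (log-concave start) $aI\preceq\nabla^2V_0\preceq bI$ on $\R^K$.
\item[(ii)] (convexity at the truth) For each $j\le n$, $X$ is $j$-regular with probability at least $1-\delta$.
\item[(iii)] (overlap) For each $j<n$, the measures $(\mu_{j+1}-\kappa\mu_j)_+$ and $(\mu_j-\kappa\mu_{j+1})_+$ both have expected total mass at most $\delta$.
\end{itemize}
\end{assumption}

The set of regular points is not assumed to be convex or connected. Condition (iii) is automatic if each step reveals a discrete outcome whose likelihood lies in $[1/\kappa,1]$, also when the experiments are chosen adaptively.

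Given an accuracy $\eta\in(0,r/2]$, put
\begin{equation}\label{eq:parameters}
w=\frac{a\eta}{4b},\qquad h=\frac{w^2}{8(K+\log(1/\delta))},
\end{equation}
and let $k$ be the least positive integer such that
\begin{equation}\label{eq:k}
(k+1+b/a)\,e^{-ahk}\le\eta/2 .
\end{equation}
Then $k\le C(ah)^{-1}\log(1/h)$. Let $W^0,\dots,W^n$ be independent Brownian motions in $\R^K$, independent of $(X,\F_n)$. Denote by $\Phi_j(x)$ the result of $k$ Euler steps
\begin{equation}\label{eq:euler}
x_{i+1}=x_i-h\nabla V_j(x_i)+\sqrt2\,\big(W^j_{(i+1)h}-W^j_{ih}\big),\qquad x_0=x.
\end{equation}
The annealed Langevin iteration starts from the minimizer $x_*$ of $V_0$ and sets
\begin{equation}\label{eq:iteration}
\widehat X_0=\Phi_0(x_*),\qquad \widehat X_{j+1}=\Phi_{j+1}(\widehat X_j).
\end{equation}
It sees the potentials, but not $X$.

For the analysis, let $Z^j_t(z)$ solve $\rd Z_t=-\nabla V_j(Z_t)\,\rd t+\sqrt2\,\rd W^j_t$ with $Z_0=z$. Under our qualitative assumptions this equation has a unique global solution, and its transition kernels $P^j_t$ leave $\mu_j$ invariant \cite[Theorem~2.1]{RT}. The following lemma is deterministic.

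\begin{lemma}\label{lem:contraction}
Fix $j$ and $z$, and write $z_i=Z^j_{ih}(z)$. Suppose that, for every $i<k$, the point $z_i$ is $j$-regular and
\begin{equation}\label{eq:small}
\sup_{0\le t\le h}\sqrt2\,|W^j_{ih+t}-W^j_{ih}|\le w .
\end{equation}
Then
\begin{itemize}
\item[(a)] $|z_{i+1}-z_i|\le r/2$ for all $i<k$;
\item[(b)] $|\Phi_j(z)-z_k|\le\eta/2$;
\item[(c)] $|\Phi_j(x)-\Phi_j(z)|\le e^{-ahk}$ whenever $|x-z|\le r/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal B_i$ be the closed ball of radius $r$ around $z_i$. On this ball $|\nabla V_j|\le2b$. During the time interval $[ih,(i+1)h]$, and until it leaves $\mathcal B_i$, the diffusion therefore stays within $2bh+w\le2w\le r/4$ of $z_i$. Hence it does not leave $\mathcal B_i$, and (a) follows.

Let $E_i$ be the map $x_i\mapsto x_{i+1}$ in \eqref{eq:euler}. The drift varies by at most $2bw$ along this piece of the path, so
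\[
|z_{i+1}-E_i(z_i)|\le2bwh=ah\eta/2 .
\]
Since $bh\le1$, the map $E_i$ is $(1-ah)$-Lipschitz on $\mathcal B_i$. Let $|x-z|\le r/2$. By induction, the Euler iterates from $x$ satisfy $|x_i-z_i|\le|x-z|+\eta/2\le r$, because
\[
|x_{i+1}-z_{i+1}|\le(1-ah)|x_i-z_i|+ah\eta/2 .
\]
Taking $x=z$ gives (b). The iterates from $x$ and from $z$ both lie in $\mathcal B_i$ at step $i$, so their distance shrinks by the factor $1-ah$ at every step. This gives (c).
\end{proof}

The lemma says that $\Phi_j$ is almost constant near a typical point. It does not exclude that $\Phi_j$ takes different values on different modes. To exclude this, we use that the \emph{same} point $X$ is a sample from every $\mu_j$. The path started from $X$ at level $j$ joins $X$ to $\widehat X_j$, and it consists of points that are still typical at level $j+1$. The map $\Phi_{j+1}$ therefore collapses the whole path.

\begin{theorem}\label{thm:local}
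Under Assumption~\ref{ass:abstract}, there are random vectors $X_0',\dots,X_n'$ such that the conditional law of $X_j'$ given $\F_j$ is exactly $\mu_j$, and
\[
\PP\Big(\max_{0\le j\le n}|\widehat X_j-X_j'|>\eta\Big)\le11\,\kappa^2nk^2\delta .
\]
\end{theorem}

\begin{proof}
Put $u^j_i=Z^j_{ih}(X)$ for $0\le i\le k$, and let $X_j'=u^j_k$. By invariance, each $u_i^j$ has conditional law $\mu_j$ given $\F_j$. Consider the event $\Omega_0$ on which
\begin{itemize}
\item[(1)] the bound \eqref{eq:small} holds for all $j\le n$ and $i<k$;
\item[(2)] $u^0_i$ is $0$-regular for all $i<k$;
\item[(3)] $Z^{j+1}_{i'h}(u^j_i)$ is $(j+1)$-regular for all $j<n$, $i\le k$ and $i'<k$.
\end{itemize}

We first bound the probability of its complement. By L\'evy's maximal inequality, a given instance of \eqref{eq:small} fails with probability at most $2\PP(|\xi|>w/\sqrt{2h})$, where $\xi\sim\Nor(0,I_K)$. By \eqref{eq:parameters}, this is at most $2\delta$. A given instance of (2) fails with probability at most $\delta$.

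For (3), let $\nu=(\mu_{j+1}-\kappa\mu_j)_+$ and $\nu'=(\mu_j-\kappa\mu_{j+1})_+$. Given $\F_{j+1}$, the law of $u^j_i$ is
\[
\mu_{j+1}P^j_{ih}\le\kappa\mu_j+\nu P^j_{ih}\le\kappa^2\mu_{j+1}+\kappa\nu'+\nu P^j_{ih}.
\]
The motion $W^{j+1}$ is independent of $(u_i^j,\F_{j+1})$. Thus the conditional law of $Z^{j+1}_{i'h}(u^j_i)$ is obtained by applying $P^{j+1}_{i'h}$, which preserves $\mu_{j+1}$ and total masses. Let $\mathcal I$ be the set of points that are not $(j+1)$-regular. It is $\F_{j+1}$-measurable, so $\E\mu_{j+1}(\mathcal I)=\PP(X\in\mathcal I)\le\delta$. A given instance of (3) therefore fails with probability at most $(\kappa^2+\kappa+1)\delta\le3\kappa^2\delta$. Altogether,
\[
\PP(\Omega_0^c)\le\big(2(n+1)k+k+3\kappa^2nk(k+1)\big)\delta\le11\kappa^2nk^2\delta .
\]

We now work on $\Omega_0$. Lemma~\ref{lem:contraction} applies with $z=X$ at every level: at level $0$ by (2), and at level $j+1$ by (3) with $i=0$. In particular, $|\Phi_j(X)-X_j'|\le\eta/2$. It remains to prove by induction that
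\begin{equation}\label{eq:induction}
|\widehat X_j-\Phi_j(X)|\le\eta/2 .
\end{equation}
By Assumption~\ref{ass:abstract}(i), the map $\Phi_0$ is $e^{-ahk}$-Lipschitz on $\R^K$, and $|X-x_*|\le|\nabla V_0(X)|/a\le b/a$. Together with \eqref{eq:k}, this gives \eqref{eq:induction} for $j=0$.

Suppose that \eqref{eq:induction} holds for some $j<n$. Then $|\widehat X_j-u_k^j|\le\eta\le r/2$. By Lemma~\ref{lem:contraction}(a), consecutive members of the chain
\[
X=u^j_0,\ u^j_1,\ \dots,\ u^j_k,\ \widehat X_j
\]
are therefore at distance at most $r/2$. By (3), Lemma~\ref{lem:contraction}(c) applies at level $j+1$ with $z=u_i^j$ for every $i\le k$. Summing along the chain gives
\[
|\widehat X_{j+1}-\Phi_{j+1}(X)|=|\Phi_{j+1}(\widehat X_j)-\Phi_{j+1}(X)|\le(k+1)e^{-ahk}\le\eta/2 .\qedhere
\]
\end{proof}

\begin{remark}
The theorem is false for a general annealing path. Let $A$ be large and $\delta=e^{-A}$. Take $\mu_j=(1-\tau_j)\Nor(0,1)+\tau_j\Nor(A,1)$, where $\tau_0=0$, $\tau_1=\delta$, and the weight then doubles until it exceeds $1/4$. Consecutive measures overlap with $\kappa=2$. With $a=1/2$, $b=A$ and $r=1$, each $\mu_j$ gives mass at most $\delta$ to its irregular points. Yet with high probability the iteration stays in the first well for any time polynomial in $A$. What is missing is a single point that is a sample from all the measures.
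\end{remark}

\section{Langevin based GMM evidence surrogate}\label{sec:main}

We return to the model \eqref{eq:model} and the matrix $H_s$ of \eqref{eq:H}.

\begin{assumption}\label{ass:main}
There are $L\ge1$, $\Lambda\succeq0$, $\alpha\in(0,1]$ and $\delta\in(0,1)$ such that:
\begin{itemize}
\item[(i)] (smooth $\G$) $\G\in C^3$ and $\|D^l\G(x)\|\le L$ for all $x$ and $l=1,2,3$.
\item[(ii)] (convexity at the truth, up to $\Lambda$) $\PP(H_s+\Lambda\succeq\alpha I)\ge1-\delta$ for each $s\in[0,1]$.
\end{itemize}
\end{assumption}

Every map satisfying (i) satisfies (ii) for a large enough $\Lambda$. We measure the size of the problem by an integer
\[
S\ge\max\{S_0,\ K,\ d,\ L,\ \|I+\Lambda\|,\ 1/\alpha,\ 1/\TOL\},
\]
where $S_0$ is a sufficiently large absolute constant. A forward solve means one evaluation of $\G(x)$ and of an adjoint product $D\G(x)^\top v$. A draw of a standard normal variable counts as one arithmetic operation.

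\subsection{Upper bound}

In the setting of Section~\ref{sec:bias}, the conditional law of $X$ given $\F_j$ has the potential
\begin{equation}\label{eq:V}
V_j(x)=\tfrac12(x-\theta)^\top Q(x-\theta)-\langle Y_s,\G(x)\rangle+\tfrac s2|\G(x)|^2,\qquad s=j/n,
\end{equation}
with $\theta=\theta_1$. Its gradient $Q(x-\theta)-D\G(x)^\top(Y_s-s\G(x))$ grows at most linearly.

\begin{lemma}\label{lem:verify}
Let Assumption~\ref{ass:main} hold and let $n=S^7$. Then the potentials \eqref{eq:V} satisfy Assumption~\ref{ass:abstract} with $a=1/(2S)$, $b=S^3$, $r=S^{-4}$, $\kappa=2$, and $\delta+23e^{-S}$ in place of $\delta$.
\end{lemma}

\begin{proof}
Part (i) holds because $\nabla^2V_0=Q$. For the other parts, note that a standard Gaussian vector of dimension at most $S$ has norm larger than $S$ with probability at most $e^{-S}$.

Since $Y_s-s\G(X)=B_s$, the matrix $\nabla^2V_j(X)$ has the law of $H_s+\Lambda$. Outside an event of probability $\delta+2e^{-S}$ we thus have
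\[
\nabla^2V_j(X)\succeq S^{-1}I,\qquad |B_s|\le S,\qquad |Q^{1/2}(X-\theta_1)|\le S .
\]
Then $|\nabla V_j(X)|\le2S^2$. On the unit ball around $X$ we have $|Y_s-s\G(x)|\le2S$, and hence $\|\nabla^2V_j\|\le4S^2$ and $\|D^3V_j\|\le5S^2$. As $5S^2r\le1/(2S)$, the point $X$ is $j$-regular. This proves (ii).

For (iii), write $\zeta=B_{(j+1)/n}-B_{j/n}$. The density $\rd\mu_{j+1}/\rd\mu_j$ is proportional to $e^{f}$, where
\[
f(x)=\langle\zeta,\G(x)-\G(X)\rangle-\frac1{2n}|\G(x)-\G(X)|^2 .
\]
Let $\mathcal B=\{|x|\le S\}$. Both $\E\mu_j(\mathcal B^c)$ and $\E\mu_{j+1}(\mathcal B^c)$ equal $\PP(X\notin\mathcal B)\le e^{-S}$. By Markov's inequality, outside an event of probability $22e^{-S}$,
\[
X\in\mathcal B,\qquad \sqrt n\,|\zeta|\le S,\qquad \mu_j(\mathcal B)\ge0.9,\qquad\mu_{j+1}(\mathcal B)\ge0.9 .
\]
In that case $|f|\le2S^3n^{-1/2}+2S^4n^{-1}\le0.1$ on $\mathcal B$, and so on $\mathcal B$
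\[
\frac{\rd\mu_{j+1}}{\rd\mu_j}=\frac{e^f\,\mu_{j+1}(\mathcal B)}{\int_{\mathcal B}e^f\,\rd\mu_j}\in[1/2,2].
\]
The two excess measures are then carried by $\mathcal B^c$. Their expected masses are therefore at most $23e^{-S}$.
\end{proof}

Algorithm~\ref{alg} specifies the predictors. In it, $\Pi$ denotes the Euclidean projection onto the ball $\{|x|\le S\}$.

\begin{algorithm}[h]
\caption{A realization of $T$ in \eqref{eq:estimator}}\label{alg}
\begin{algorithmic}[1]
\State Draw $\theta_1,\dots,\theta_M$, then $X\sim\mu^{\theta_1}$, then the increments $\Delta_0,\dots,\Delta_{n-1}$;
\For{$m=1,\dots,M$}
\State Run $R$ independent copies $(\widehat X^{(i)}_j)_{j<n}$ of \eqref{eq:iteration} for the potentials \eqref{eq:V} with $\theta=\theta_m$;
\State Set $g_j^m=\frac1R\sum_{i=1}^R\G\big(\Pi\widehat X_j^{(i)}\big)$ for $j<n$;
\EndFor
\State\Return $\log\Lik(\G(X))-\log\big(\frac1M\sum_m\Lik(g^m)\big)$.
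\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. If Assumption~\ref{ass:main} holds with $\delta\le S^{-C_0}$, then the parameters of Algorithm~\ref{alg} and $N$ can be chosen, depending only on $S$, $K$ and $\det(I+\Lambda)$, so that
\[
\E|\JMN-J|^2\le\TOL^2,
\]
and the total number of forward solves and arithmetic operations is at most
\[
\det(I+\Lambda)\,S^{C_0}.
\]
\end{theorem}

\begin{proof}
We show that $C_0=61$ works, without attempting to optimize it. Take
\[
n=S^7,\quad\eta=S^{-5},\quad R=S^6,\quad N=S^{12},\quad M=\max\{1,\lceil S^2(\det Q-1)\rceil\}.
\]
By Lemma~\ref{lem:verify}, Assumption~\ref{ass:abstract} holds with failure probability $2S^{-61}$. We use this value in \eqref{eq:parameters}. Then $1/h\le CS^{19}$ and $k\le S^{21}$, and Theorem~\ref{thm:local} gives
\begin{equation}\label{eq:coupled}
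\PP\Big(\max_j|\widehat X_j-X_j'|>S^{-5}\Big)\le88\,S^{7+42-61}=88\,S^{-12}
\end{equation}
for each run with $m=1$.

The point $\widehat X_j$ depends only on $\theta$, on $\Delta_0,\dots,\Delta_{j-1}$ and on the Brownian motions $W^0,\dots,W^j$. Thus $g$ is a predictor, and Proposition~\ref{prop:bias} applies with $\varrho=S$. Given $\F_j$, the $R$ terms of $g_j^1$ are i.i.d.\ and lie within $S^2$ of $\G(0)$. Moreover, $\E[\G(X)\mid\F_j]=\E[\G(X_j')\mid\F_j]$. Jensen's inequality gives
\[
\E\big|g_j^1-\E[\G(X)\mid\F_j]\big|^2\le\frac{S^4}R+S^2\,\E|\Pi\widehat X_j-X_j'|^2 .
\]
The marginal law of $X_j'$ is $\mu$. By \eqref{eq:coupled}, outside an event of probability $CS^{-12}$ we have $|X_j'|\le S$ and $|\Pi\widehat X_j-X_j'|\le S^{-5}$. On the exceptional event we use the bound $S+|X_j'|$ and the Cauchy--Schwarz inequality. This gives $\E|\Pi\widehat X_j-X_j'|^2\le CS^{-4}$, and hence $\mathcal E\le CS^{-2}$.

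Since $\log M\le CS^2$, Proposition~\ref{prop:bias} now bounds the absolute bias by $CS^{-2}$ and the variance by $CS^{-4}$. The RMSE is at most $CS^{-2}\le\TOL$. The number of forward solves is at most $CNMRnk\le CS^{48}\det Q$, and each is accompanied by at most $CS^2$ arithmetic operations.
\end{proof}

\begin{corollary}\label{cor:sampling}
Let the hypotheses of Theorem~\ref{thm:main} hold with $\Lambda=0$. There is an algorithm of cost at most $S^{C_0}$ which, given $y$, returns a sample whose law $\hat\mu^y$ satisfies $\E\,d_{\rm TV}(\hat\mu^Y,\mu^Y)\le\TOL$.
\end{corollary}

\begin{proof}
Given $Y$ and $X$, the vectors $\Delta_j$ are the increments of a Brownian bridge from $0$ to $Y$. They can thus be simulated from the data alone, and $\mu_n=\mu^Y$. Run \eqref{eq:iteration} and return $\widehat X_n+\tau\xi$, where $\tau=S^{-3}$ and $\xi\sim\Nor(0,I_K)$ is independent.

We compare conditional laws given $\F_n$. By \eqref{eq:coupled}, the expected total variation distance between the laws of $\widehat X_n+\tau\xi$ and $X_n'+\tau\xi$ is at most $CS^{-12}+S^{-5}/\tau$. A translation by $v$ changes $\mu_n$ by at most $\int|\langle v,\nabla V_n\rangle|\,\rd\mu_n$ in total variation. Hence the expected distance between the laws of $X_n'+\tau\xi$ and $X_n'$ is at most $\tau\E|\nabla V_n(X)|\le2\tau S^{3/2}$. The sum of these bounds is at most $1/S$, and averaging over the bridge cannot increase the distance.
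\end{proof}

\begin{remark}
Assumption~\ref{ass:main}(ii) is used only for $s=j/n$, so it can be tested with polynomially many independent draws of $H_s$. If it fails, the estimator with $\Lambda=0$ still satisfies $\E\JMN\ge J$ by Proposition~\ref{prop:bias}. The values $s<1$ do matter for the geometry. For $\G(x)=\sigma^{-1}(\cos x,\sin x)$ with small $\sigma$, we have $H_1\ge1$ with overwhelming probability, although the posterior has separated modes near $X+2\pi\mathbb Z$.
\end{remark}

\subsection{Lower bound}

The determinant in Theorem~\ref{thm:main} cannot be removed. The proof adapts the classical birthday argument.

\begin{theorem}\label{thm:lower}
For every sufficiently large power of two $K$, there are $d,L,\lambda\le K^C$ and a family of forward maps satisfying Assumption~\ref{ass:main} with $\Lambda=\lambda I$, $\alpha=1$ and $\delta=e^{-K}$, such that the following holds. Any randomized adaptive algorithm that estimates $J$ with RMSE at most $1$ on the whole family must, in the worst case, evaluate $\G$ or its derivatives at more than
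\[
K^{K/4}\ge\det(I+\Lambda)^c
\]
points.
\end{theorem}

\begin{proof}
Let $d=K\log_2K$, and let $\Psi$ be the standard normal distribution function. The cell index $\iota(X)=(\lfloor K\Psi(X_i)\rfloor)_{i\le K}$ is uniform on a set of size $K^K=2^d$. Choose a smooth $1$-periodic function $\chi:\R\to[0,1]$ that vanishes near the integers, equals $1$ at distance at least $1/(20K)$ from them, and satisfies $|\chi^{(l)}|\le CK^l$ for $l\le3$. Put $\psi(x)=\prod_i\chi(K\Psi(x_i))$. Then $\psi(X)$ is independent of $\iota(X)$, and $\PP(\psi(X)=1)\ge0.9$.

For a map $f$ from cell indices to $\{\pm1\}^d$, define
\[
\G_f(x)=A\,\psi(x)\,f(\iota(x)).
\]
Here $A$ is an absolute constant such that a uniform sign of amplitude $A$, observed in unit Gaussian noise, conveys information at least $0.9\log2$. Assumption~\ref{ass:main}(i) holds with $L\le K^C$. The last term of \eqref{eq:H} has norm at most $L|\epsilon|$, so (ii) holds with $\lambda=L(\sqrt d+\sqrt{2K})$. In particular, $\det(I+\Lambda)\le K^{CK}$.

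If $f$ is a bijection, then
\[
U\ge I(\iota(X);Y\mid\psi(X))\ge0.81\,d\log2 .
\]
If $f$ takes at most $2^{d/2}$ values, then the chain rule and the capacity of the scalar Gaussian channel give
\[
U\le\tfrac d2\log2+I\big(\psi(X);Y\mid f(\iota(X))\big)\le\tfrac d2\log2+\tfrac12\log(1+A^2d)\le0.6\,d\log2 .
\]
By Chebyshev's inequality, an estimator with RMSE at most $1$ separates these two cases with error probability at most $0.1$.

In the first case let $f$ be a uniformly random bijection. In the second let $f=f_1\circ f_2$, where $f_2$ is a uniformly random map into a set of size $2^{d/2}$ and $f_1$ is a uniformly random injection. An evaluation reveals at most the value of $f$ on one cell. Until $f_2$ repeats a value, each new cell returns a uniformly random unused vector in both cases. With $t\le2^{d/4}$ evaluations, a repetition has probability at most $t^2/2^{d/2+1}\le1/2$. The two output laws are then within total variation distance $1/2$, which is a contradiction.
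\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A curvature criterion}

For $x\in\R^K$ and $s\in[0,1]$, let $\Sigma=(I+sD\G(x)^\top D\G(x))^{-1}$ and $A_i=\sqrt s\,\Sigma^{1/2}\nabla^2\G_i(x)\Sigma^{1/2}$. Define
\[
\beta^2=\sup_{x,s}\Big\|\sum_iA_i^2\Big\|,\qquad \beta_*^2=\sup_{x,s}\big\|(\tr A_iA_{i'})_{i,i'\le d}\big\|.
\]
These are analogues of the relative curvatures of nonlinear regression \cite{BW}.

\begin{proposition}\label{prop:curvature}
Let $\ell=\log(3K/\delta)$. Assumption~\ref{ass:main}(ii) holds with $\Lambda=0$ if
\[
\min\big\{\beta\sqrt{2\ell},\ \ 2\beta+C\sqrt{\beta\beta_*}\,\ell^{3/4}\big\}\le1-\alpha .
\]
\end{proposition}

\begin{proof}
Given $X=x$, we have $H_s=\Sigma^{-1/2}(I-\Xi)\Sigma^{-1/2}$ with $\Xi=\sum_i\epsilon_iA_i$ and $\Sigma^{-1}\succeq I$. It thus suffices that $\|\Xi\|\le1-\alpha$. The first bound follows from $\PP(\|\Xi\|>\beta t)\le2Ke^{-t^2/2}$ \cite{Tropp}. The second follows from the inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}, which gives
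\[
\PP\Big(\|\Xi\|>2\beta+C\sqrt{\beta\beta_*}\big((\log K)^{3/4}+t\big)\Big)\le e^{-t^2}.\qedhere
\]
\end{proof}

A curvature $\beta\le c/\sqrt{\log S}$ therefore always leads to polynomial cost. If $\beta_*=o(\log^{-3/2}S)$, any fixed $\beta<1/2$ is enough.

\subsection{Coefficient identification in linear state equations}

Let $\A(x)=\A_0+\A_x$ with $\A_x=\sum_{i=1}^Kx_i\A_i\in\R^{p\times p}$. Assume that $\A_0+\A_0^\top\succeq2I$ and that $\A_1,\dots,\A_K$ are skew-symmetric, so that $\|\A(x)^{-1}\|\le1$ for all $x$. The design is a matrix $F\in\R^{p\times q}$ of $q$ sources with $|F|\le1$. The states are observed at noise level $\sigma$:
\begin{equation}\label{eq:state}
\G(x)=\sigma^{-1}\A(x)^{-1}F .
\end{equation}

\begin{corollary}\label{cor:state}
In each of the following cases, the EIG of \eqref{eq:state} can be computed with RMSE $\TOL$ at a cost polynomial in $S_1=K+p+1/\sigma+1/\TOL$.
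\begin{itemize}
\item[(a)] (decaying modes) For some $C_1$, we have $|\A_0^{-1}|\le C_1$, $q\le C_1$ and $\|\A_i\|\le C_1i^{-2}$ for $i\geq1$. The degree of the polynomial does not depend on $C_1$.
\item[(b)] (dense coupling) $K=p(p-1)/2$, the entries of $\A_x$ above the diagonal are $\gamma p^{-1/2}x_i$ with $0<\gamma\le1/6$, and $q\le p$ and $\log S_1\le cp$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\|D^l\G\|\le l!\,\sigma^{-1}(\sum_{i\ge1}\|\A_i\|^2)^{l/2}$, which is polynomial in $S_1$ for $l\le3$. Differentiating \eqref{eq:state} twice gives $D^2\G[v,v]=-2\A(x)^{-1}\A_v\,D\G[v]$. With $u=\sqrt s\,D\G(X)[v]$, and $\epsilon$ viewed as a $p\times q$ matrix, we obtain
\begin{equation}\label{eq:square}
v^\top H_sv=|v|^2+|u|^2+2\langle\A_v^\top\A(X)^{-\top}\epsilon,u\rangle\ge|v|^2-|\A_v^\top\A(X)^{-\top}\epsilon|^2 .
\end{equation}
The right-hand side depends on none of $s$, $\sigma$ and $F$.

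In case (a), let constants depend on $C_1$, and put $\ell=C_0\log S$. By Gaussian concentration, $\|\A_X\|$ and $|\A_0^{-\top}\epsilon|$ are both at most $C\sqrt\ell$ with probability at least $1-e^{-\ell}$. The identity $\A(X)^{-1}=\A_0^{-1}(I-\A_X\A(X)^{-1})$ then gives $|\A(X)^{-\top}\epsilon|\le C\ell$. By the Cauchy--Schwarz inequality, $\|\A_v\|^2\le C\sum_ii^{-5/2}v_i^2$. Thus Assumption~\ref{ass:main}(ii) holds with $\alpha=1$, $\delta=S^{-C_0}$ and $\Lambda=C\ell^2\operatorname{diag}(i^{-5/2})$. Moreover,
\[
\log\det(I+\Lambda)\le\sum_{i\ge1}\log(1+C\ell^2i^{-5/2})\le C\ell^{4/5}.
\]
For $S=\lceil CS_1\rceil$ with $C$ large, we have $\|I+\Lambda\|\le\det(I+\Lambda)\le S$, and Theorem~\ref{thm:main} applies.

In case (b), $\|\epsilon\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$, and $|\A_v|^2=2\gamma^2|v|^2/p$. The right-hand side of \eqref{eq:square} is then at least $(1-18\gamma^2)|v|^2\ge|v|^2/2$. Theorem~\ref{thm:main} applies with $\Lambda=0$.
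\end{proof}

Case (a) covers the Helmholtz equation with absorption,
\[
u+\mathrm i\Big(-\Delta-\omega^2+\sum_{j=1}^Kx_j\psi_j\Big)u=f,\qquad\|\psi_j\|_\infty\le C_1j^{-2},
\]
with real $\psi_j$ and Dirichlet conditions on a bounded domain of dimension at most three. Discretize by a Galerkin method in an $L^2$-orthonormal basis and separate real and imaginary parts. Weyl's law and the min-max principle then bound $|\A_0^{-1}|$ uniformly in the mesh. No smallness of the prior is needed. In case (b), no mode is negligible and the random perturbation $\A_X$ has norm of order one.

\subsection{Two-layer networks}

Let $x=(x_1,\dots,x_q)$ with $x_j\in\R^p$, so that $K=pq$. The design consists of unit inputs $z_1,\dots,z_d\in\R^p$, and
\[
\G_i(x)=\frac1{\sigma\sqrt q}\sum_{j=1}^qa_j\,\phi(\langle x_j,z_i\rangle),
\]
where the $a_j\in[-1,1]$ are fixed and $\phi\in C^3$ satisfies $|\phi'|,|\phi''|,|\phi'''|\le1$. Assumption~\ref{ass:main}(i) holds with $L=\max\{1,\sqrt d/\sigma\}$.

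\begin{corollary}\label{cor:network}
Let the inputs be independent and uniform on the sphere, let $S\ge S_0+K+d+L+1/\TOL$, and put $\ell=C_0\log S$. Suppose that
\[
d\le c\,\sigma^2K\qquad\text{and}\qquad\ell\le\min\{p,\,c\,\sigma^2q\}.
\]
Then, with probability at least $1-e^{-\ell}$ over the design, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:sampling} hold with $\Lambda=0$.
\end{corollary}

\begin{proof}
The matrix $\sum_i\epsilon_i\nabla^2\G_i(X)$ is block diagonal. Its $j$th block is $(\sigma\sqrt q)^{-1}\sum_i\epsilon_ic_{ij}z_iz_i^\top$, where $c_{ij}=a_j\phi''(\langle X_j,z_i\rangle)\in[-1,1]$.

Condition on $X$ and on the absolute values $|\epsilon_i|$, and fix a unit vector $v\in\R^p$. The variables $\epsilon_ic_{ij}\langle v,z_i\rangle^2$ are then independent and symmetric, with sub-exponential norm at most $C|\epsilon_i|/p$. By Bernstein's inequality \cite[Theorem~2.8.1]{Versh}, with probability at least $1-2e^{-7p}$ their sum is at most
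\[
C\big(|\epsilon|/\sqrt p+\max_i|\epsilon_i|\big)
\]
in absolute value. Take a union bound over a $1/4$-net of size $9^p$ and over the $q\le e^p$ blocks, and use Gaussian tail bounds for $\epsilon$. With probability at least $1-e^{-2\ell}$, all blocks have norm at most
\[
C\Big(\sqrt{d/(\sigma^2K)}+\sqrt{\ell/(\sigma^2q)}\Big)\le1/2 .
\]
On this event $H_s\succeq I/2$ for all $s$. Markov's inequality with respect to the design completes the proof.
\end{proof}

At a fixed noise level, the number of observations may thus be proportional to the number of weights. For comparison, the log-concave coupling of \cite{MB}, which concerns a different prior and arbitrary data, needs a number of weights quadratic in the number of observations.

\section{Conclusion}\label{sec:conclusion}

We have shown that the cost of computing the expected information gain need not grow exponentially with the information. It is at most a polynomial times the determinant $\det(I+\Lambda)$, which measures how far the negative log-posterior is from being convex at the true parameter, and a power of this determinant is unavoidable in the worst case. The reason is that the truth is a sample from every posterior along a Bayesian updating path, which turns local contraction into global convergence. It remains open whether the exponents can be brought into a practical range, and whether the factor $\sqrt\ell$ in Proposition~\ref{prop:curvature} can be avoided for every forward map by an argument that tolerates a small proportion of negative eigenvalues.

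\end{document}
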